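# Two Hidden States Suffice for Zero-Sum POSGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming for zero-sum partially observable stochastic games (zs-POSGs) works with distributions over hidden states and private histories. Recent solvers reach long horizons on benchmarks with very few hidden states. For POMDPs, a bounded number of states guarantees efficient approximation. We show that zs-POSGs have no such guarantee. Every zs-POSG can be transformed, in polynomial time, into one whose hidden state is a fresh fair coin at each stage. The transformation multiplies the value at every horizon by one absolute constant, and it transfers near-optimal policies in both directions. Approximating the per-stage value to a constant accuracy is then shown to be EXP-complete with two hidden states. Moreover, on one fixed two-state game, no deterministic algorithm reaches a fixed accuracy at horizon $T$ in time $2^{O(T^c)}$ with $c<1/2$. This last bound is unconditional.

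## 1 Introduction

A planner facing partial observability needs a statistic that summarises the past. In a POMDP, this statistic is a belief over hidden states. When the number of states is bounded, a grid of beliefs approximates the value in time polynomial in the horizon (cf. Lovejoy, 1991). In a zs-POSG, the statistic is an occupancy state, which also records private histories (Wiggers et al., 2016; Delage et al., 2023; Escudie et al., 2025). Conservative Policy Iteration (CPI), due to Escudie et al. (2026), decomposes it into conditional occupancy states. Each is a distribution over two coordinates: the hidden state and one player's private history.

The experiments with CPI suggest that the second coordinate is manageable when the first is small. The benchmarks have a handful of hidden states. With pruning, CPI reaches horizon 100, and its runtime is reported to grow in proportion to the horizon. The accompanying CFR+ baseline reaches the same horizon by merging equivalent histories. This raises a structural question. Does a small hidden state space limit what the history coordinate can carry?

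Known lower bounds do not answer it. The PSPACE-hardness results for POMDPs and for observable POSGs let the number of states grow (Papadimitriou & Tsitsiklis, 1987; Liu & Zhang, 2023). Refereed games capture EXP, but their referee has exponentially many states (Feige & Kilian, 1997). Two other results are closer. Feige & Shamir (1992) show that a finite-state verifier with two provers can decide every recursive language. That verifier keeps a reliable private memory between steps. Gensbittel et al. (2019) show that information structures on two states are not totally bounded in the value-based distance. Their games are one-shot, with growing signal and action sets.

We answer the question with a reduction that preserves values exactly, up to scale. It turns any zs-POSG into a *coin game*, whose hidden states are independent fair coins. The original state is split between the players, who must hand it back at every stage. The difficulty is to decide who lied when their reports conflict, using one trusted bit. We show that one bit is enough, uniformly in the horizon and in the size of the original game. A second reduction lets the players store an unbounded private memory. Together they give EXP-completeness with two states, and an unconditional lower bound for a single game.

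Several ingredients are borrowed. We use one-time authentication (Wegman & Carter, 1981), with keys held by the other party as in Rabin & Ben-Or (1989). Our rule for assigning blame is a side bet in the spirit of Crémer & McLean (1988). Its alternating chain of correlated signals is modelled on Gensbittel et al. (2019). Carminati et al. (2023) also share a mediator's state among players, under an honest majority. Two opponents provide no such majority.

## 2 Preliminaries

We use the model of Escudie et al. (2026), with the horizon kept outside the tuple.

**Definition 1.** A zs-POSG $\mathcal M$ consists of finite sets of states $\mathcal S$, actions $\mathcal A^1,\mathcal A^2$, public observations $\mathcal Z^0$ and private observations $\mathcal Z^1,\mathcal Z^2$, a kernel $p(s',z^0,z^1,z^2\mid s,a)$, a reward $r(s,a)\in[-1,1]$, and an initial distribution $b_0\in\Delta(\mathcal S)$.

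Player 1 maximises the reward and player 2 minimises it. Each player sees its own actions, its private observations and the public observations. Histories are empty at stage $0$. A policy $\pi^i$ assigns an action distribution to every finite history, reachable or not. Policies with a private random seed are equivalent to behavioural policies (Kuhn, 1953). In computational statements, all data are rational and listed explicitly.

Let $R_t(\pi^1,\pi^2)$ be the expected reward at stage $t$. For non-negative summable weights $w=(w_t)$, the value is

$$v_w(\mathcal M)=\sup_{\pi^1}\inf_{\pi^2}\sum_t w_tR_t(\pi^1,\pi^2).$$

We write $v_T$ when $w_t=1$ for $t<T$ and $w_t=0$ afterwards. A policy is $\varepsilon$-optimal if it guarantees the value up to $\varepsilon$. The sequence-form linear program computes $v_T$ in exponential time, and in time $2^{O(T)}$ for a fixed game (Koller et al., 1996).

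### 2.1 Stagewise simulation

Our reductions compare expected rewards one stage at a time.

**Definition 2.** A game $\hat{\mathcal M}$ *simulates* $\mathcal M$ at scale $\lambda>0$ if each player has a map $L$ from its policies in $\mathcal M$ to its policies in $\hat{\mathcal M}$, and a map $P$ in the other direction, such that

$$\hat R_t(L\pi^1,\hat\pi^2)\ge\lambda R_t(\pi^1,P\hat\pi^2),\qquad \hat R_t(\hat\pi^1,L\pi^2)\le\lambda R_t(P\hat\pi^1,\pi^2)\tag{1}$$

for all policies and all stages $t$.

**Lemma 1.** *Suppose that $\hat{\mathcal M}$ simulates $\mathcal M$ at scale $\lambda$. Then $v_w(\hat{\mathcal M})=\lambda v_w(\mathcal M)$ for every $w$. The map $L$ sends $\varepsilon$-optimal policies to $\lambda\varepsilon$-optimal policies, and $P$ sends $\lambda\varepsilon$-optimal policies to $\varepsilon$-optimal policies. Simulations compose, and their scales multiply.*

All proofs are in Appendix A.

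## 3 Coin Games

With one hidden state, each player can repeat an optimal action distribution of the stage game. Hence $v_T=Tv_1$. The following class is the smallest step beyond that case.

**Definition 3.** A *coin game* is a zs-POSG with $\mathcal S=\{-1,+1\}$ in which $b_0$ is uniform and the next state is uniform after every state and joint action.

The states of a coin game are independent fair coins under every policy profile. Actions affect rewards and observations only. Throughout, $\gamma=2^{-26}$.

**Theorem 1.** *From every zs-POSG $\mathcal M$, one can construct in polynomial time a coin game $\hat{\mathcal M}$ that simulates $\mathcal M$ at scale $\gamma$. In particular,*

$$v_T(\hat{\mathcal M})=\gamma\,v_T(\mathcal M)\quad\text{for every }T,$$

*and the same identity holds for every discount factor. If $\mathcal M$ has $N$ states, the action and observation sets grow by a factor polynomial in $N$.*

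### 3.1 Custody schemes

We describe the kernel as a referee. Between stages, the referee remembers only the coin. It therefore deals a token to each player and asks for both tokens back.

**Definition 4.** A *custody scheme* for a finite set $X$ of secrets has a finite token set $\Theta$ containing a null token $\bot$. For each $m\in X$, it specifies a law $D_m$ of a coin $s$ and two non-null tokens $\theta^1,\theta^2$. An extra law $D_{\mathtt{start}}$ has a fair coin and two null tokens. A randomised decoder reads the coin and two reported tokens. It outputs a secret, outputs $\mathtt{start}$, or blames one player. The following must hold.

1. **Privacy.** The coin is fair under every $D_m$. The law of each single token is the same for all $m\in X$.
2. **Recovery.** For every $m\in X\cup\{\mathtt{start}\}$, truthful reports yield the output $m$ with probability one.
3. **Blame.** Fix $m\in X\cup\{\mathtt{start}\}$, a player $i$, a token $\theta^i$ of positive probability, and a report $\hat\theta^i\ne\theta^i$. If the other report is truthful, then player $i$ is blamed with probability at least $(1+\gamma)/2$, conditionally on $\theta^i$.

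Recovery must be exact, because any rate of false alarms would eventually destroy the stored state. Blame must beat one half, because a losing player could otherwise force a draw.

**Proposition 1.** *Every finite set $X$ has a custody scheme whose size and construction time are polynomial in $|X|$.*

In the basic scheme, each player holds a key that authenticates the other player's share. This detects a lie but does not attribute it. For attribution, the bits of the two keys are interleaved in a weakly correlated chain that starts at the coin. Each link is scored in favour of the owner of its later bit, with linearly decreasing weights. A player who flips a bit damages the opponent's next link. It damages its own link slightly more.

### 3.2 The coin game of a zs-POSG

Identify the states of $\mathcal M$ with $\mathbb Z_N$. Take a custody scheme for $X=\mathbb Z_N^2\times\{-1,0,1\}$. A secret consists of two additive shares of the state and a flag.

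In $\hat{\mathcal M}$, player $i$ chooses a triple $(a^i,\hat\sigma^i,\hat\theta^i)\in\mathcal A^i\times\mathbb Z_N\times\Theta$. Given these triples and the coin $s$, one stage proceeds as follows.

1. **Working state.** If both reported tokens are null, draw $\hat\sigma\sim b_0$. Otherwise set $\hat\sigma=\hat\sigma^1+\hat\sigma^2$.
2. **Flag.** Run the decoder on $(s,\hat\theta^1,\hat\theta^2)$.
   - If it outputs $\mathtt{start}$, set $f=0$.
   - If it blames player 1, set $f=-1$. If it blames player 2, set $f=1$.
   - If it outputs $(\sigma^1,\sigma^2,f_{\rm old})$, set $f=-1$ when $\hat\sigma^1\neq\sigma^1$. Otherwise set $f=1$ when $\hat\sigma^2\ne\sigma^2$, and $f=f_{\rm old}$ when both shares match.
3. **Reward.** Pay $\gamma r(\hat\sigma,a)$ if $f=0$, and pay $f$ otherwise.
4. **Transition.** Draw $(\sigma',z^0,z^1,z^2)\sim p(\cdot\mid\hat\sigma,a)$. Split $\sigma'$ into uniform additive shares $\sigma'^1,\sigma'^2$. Draw the next coin and tokens from $D_{(\sigma'^1,\sigma'^2,f)}$.
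5. **Observations.** Announce $z^0$. Give player $i$ the observation $z^i$, its new share and its new token.

The reward function is the expectation of Step 3 over the referee's randomisation. By privacy, $\hat{\mathcal M}$ is a coin game.

The working state never depends on the decoder. A liar therefore cannot learn whether a lie succeeded, and cannot retry until it does. The last lie determines the flag, and that lie is unfavourable in expectation.

## 4 Stack Games

Theorem 1 removes a finite memory from the referee. We next remove an unbounded one.

**Definition 5.** A *stack game* has a finite set of control states, a fixed initial control state, and finitely many initially empty stacks over a finite alphabet. Each control state $q$ pushes a specified symbol on one stack, pops one stack, or leaves the stacks unchanged. The reward in $[-1,1]$, and the law of the next control state and observations, depend only on $q$, the popped symbol and the joint action. The *schedule*, which says which stack is pushed or popped at each stage, is the same in every play. It never pops an empty stack.

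The players see neither the control state nor the stacks. Definition 2 and Lemma 1 apply to stack games without change.

**Theorem 2.** *Every stack game is simulated at scale $1/2$ by a finite zs-POSG, and hence at scale $\gamma/2$ by a coin game. For a fixed number of stacks, both constructions take polynomial time.*

The idea that provers can store a verifier's tape goes back to Feige & Shamir (1992). Theorem 2 is the exact, stage-by-stage form that we need. Stack entries are encrypted, authenticated and handed to the players alternately. Each entry contains the key of the entry below it, so the referee keeps only the top key.

## 5 Complexity of Planning

Two stacks implement a tape. A stack game can therefore run any referee whose head movements and communication times are fixed in advance. We use the protocol of Feige & Kilian (1997). Our exponent depends on its running time, so Appendix A.5 gives a version with a full analysis. The notation $\tilde O$ hides polylogarithmic factors.

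**Proposition 2** (after Feige & Kilian, 1997)**.** *Fix a deterministic one-tape machine $A$. There is a stack-game routine with the following property. It starts with $1^n$ and an input of length at most $n$ on which $A$ halts within $2^{n-1}$ steps. It runs for $\tilde O(n^2)$ stages and produces a verdict in $\{-1,1\}$. The game whose payoff is this verdict has value at least $1/2$ if $A$ accepts, and at most $-1/2$ otherwise.*

**Theorem 3.** *Given a coin game and a horizon $T$ in unary, distinguishing $v_T\ge2^{-29}T$ from $v_T\le-2^{-29}T$ is EXP-complete.*

The game itself need not vary with the input.

**Theorem 4.** *There exist a coin game $\mathcal M^\star$ with rational data and a constant $\varepsilon>0$ with the following property. For every $c<1/2$, no deterministic algorithm approximates $v_T(\mathcal M^\star)$ within $\varepsilon T$, for all $T$, in time $2^{O(T^c)}$.*

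**Private versus public information.** Suppose that a two-state game has public actions and observations. Its belief is one number, and its value is $2T$-Lipschitz in that number. Grid-based dynamic programming then achieves error $\varepsilon T$ in time polynomial in the model size, $T$ and $1/\varepsilon$. The hardness above therefore comes from the history coordinate of the conditional occupancy state.

**Pruning and merging.** Theorem 4 covers every deterministic solver that reports an approximate value. This includes deterministic versions of CPI, PBVI, HSVI and CFR+, with any rule for pruning vectors or merging histories. None of them scales polynomially in the horizon on every fixed two-state game. Their success on small benchmarks must rest on further structure.

**Mixing.** With public signals, a Doeblin condition yields a uniform value (Chatterjee et al., 2026). With private signals, even perfect mixing of the hidden state does not simplify the value. For example, Ziliotto (2016) gives a finite game whose normalised discounted values do not converge. Theorem 1 turns it into a coin game with the same property.

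## 6 Conclusion

We showed that the hidden state of a zs-POSG can be moved into the players' private histories. One fair coin per stage keeps the stored state secret and makes misreporting unprofitable. The reduction preserves values at all horizons, up to one absolute scale. Two hidden states already give EXP-completeness, and one fixed two-state game is provably intractable.

The results have three main limitations. First, the constants are very large: the coin games have more than $2^{255}$ actions. We prove nothing about the particular benchmarks used for CPI. Second, the simulation needs the flag to stay hidden, so it does not cover models that reveal rewards. Third, Theorem 4 concerns deterministic algorithms, and it leaves a gap between the exponent $T^{1/2}$ and the exponent $O(T)$ of the sequence form.

## A Proofs

### A.1 Proof of Lemma 1

Let $\underline v(\cdot)$ denote the weighted payoff that a policy of player 1 guarantees in its own game. Sum (1) with weights $w_t$ and take infima over player 2. This gives

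$$\underline v(L\pi^1)\ge\lambda\,\underline v(\pi^1),\qquad \lambda\,\underline v(P\hat\pi^1)\ge\underline v(\hat\pi^1).$$

Taking suprema gives $v_w(\hat{\mathcal M})=\lambda v_w(\mathcal M)$. The same two inequalities then transfer near-optimal policies. Player 2 is symmetric. Two simulations are composed by composing their maps. ∎

### A.2 Custody schemes

**Lemma 2.** *There is a custody scheme for $X=\{0,1\}^{32}$.*

*Proof.* **Tags.** Let $F=\mathrm{GF}(2^{64})$, with a fixed basis over $\mathrm{GF}(2)$. Call $c\in F$ *good* if the 128 linear forms $\alpha\mapsto\alpha_j$ and $\alpha\mapsto(c\alpha)_j$ are non-zero and distinct. For $c\neq0$, each of the two families is linearly independent. For each pair $(j,k)$, at most one $c$ satisfies $(c\alpha)_j=\alpha_k$ for all $\alpha$. Hence at most $1+64^2$ elements are not good.

Fix an injection $u\mapsto c_u$ from $\{0,1\}^{63}$ into the good elements. For a key $\kappa=(\alpha,\beta)\in F^2$, put

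$$H_u(\kappa)=\beta+c_u\alpha .$$

For a uniform key, $H_u(\kappa)$ is uniform and independent of $\alpha$. Given $H_u(\kappa)$, the 128 key bits are affine functions of $\alpha$ with distinct non-zero linear parts. They are therefore uniform and pairwise independent.

**Dealing.** Fix a secret $m$ and define a reference law $\mathbb P_0$. Under $\mathbb P_0$, the coin $s$, two keys $\kappa^1,\kappa^2$ and a pair $(u^1,u^2)$ are independent. The coin and keys are uniform. The pair is uniform subject to the first 32 bits of $u^1\oplus u^2$ being $m$. The tokens are

$$\theta^i=(\kappa^i,u^i,\tau^i),\qquad \tau^i=H_{u^i}(\kappa^{-i}).$$

Each token is uniform under $\mathbb P_0$.

Let $K=128$ and $\delta=1/(2K+1)$. Write the bits of $\kappa^1$ and $\kappa^2$ as signs $x_1,\dots,x_K$ and $y_1,\dots,y_K$. Set $y_0=x_{K+1}=1$. Let $D_m$ have density

$$\rho=1+\delta\Big(\sum_{j=1}^{K+1}s\,y_{j-1}x_j+\sum_{j=1}^{K}x_jy_j\Big)\in[0,2]$$

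with respect to $\mathbb P_0$.

Under $\mathbb P_0(\cdot\mid\theta^1)$, the functions $1,s,y_j,sy_j$ with $1\le j\le K$ are orthonormal. Under $\mathbb P_0(\cdot\mid\theta^2)$, the same holds for $1,s,x_j,sx_j$. Hence $\mathbb E_0[\rho\mid\theta^i]=1$, so $D_m$ is a probability law with uniform single tokens. Also $\mathbb E_0[\rho\mid s]=1$, so the coin is fair. This proves privacy. Reading off the coefficients of $\rho$ gives, under $D_m$ and for $1\le j\le K$,

$$\begin{aligned}
\mathbb E[sy_{j-1}\mid\theta^1]&=\delta x_j, &\mathbb E[y_j\mid\theta^1]&=\delta x_j, &\mathbb E[sy_K\mid\theta^1]&=\delta,\\
\mathbb E[sx_j\mid\theta^2]&=\delta y_{j-1}, &\mathbb E[x_j\mid\theta^2]&=\delta y_j.
\end{aligned}\tag{2}$$

**Decoding.** Hats denote reported quantities, with $\hat y_0=1$. Two null reports yield $\mathtt{start}$. For two non-null reports, say that *check $i$ passes* if $\hat\tau^i=H_{\hat u^i}(\hat\kappa^{-i})$. If both checks pass, output the first 32 bits of $\hat u^1\oplus\hat u^2$. This gives recovery.

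In every other case, blame player 2 with probability $(1+2^{-16}G)/2$, and blame player 1 otherwise. The score $G$ is defined as follows.

- If only player 1 reports $\bot$, then $G=\delta/2-s\hat y_K$.
- If only player 2 reports $\bot$, then $G=s\hat x_1-\delta/2$.
- For any two non-null reports, $G=g+\delta\,(\mathbf 1\{\text{check 2 fails}\}-\mathbf 1\{\text{check 1 fails}\})$, where

$$g=\sum_{j=1}^K\Big[\omega_j\,(s\hat y_{j-1}\hat x_j-\delta)-(\omega_j-1)(\hat x_j\hat y_j-\delta)\Big],\qquad \omega_j=2(K-j+1).$$

We have $|g|\le(1+\delta)K(2K+1)=33024$. Thus $|G|\le2^{16}$ in all cases.

**Blame with one null report.** Suppose that a secret was dealt and player 1 reports $\bot$. By (2), $\mathbb E[G\mid\theta^1]=-\delta/2$. Under $D_{\mathtt{start}}$, a non-null report by player 1 also gives $\mathbb E[G]=-\delta/2$, since the coin is fair. The corresponding lies by player 2 give $+\delta/2$. These cases satisfy the blame condition because $2^{-17}\delta>\gamma$.

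**Blame with two non-null reports.** Let $d$ be the number of key bits that the liar misreports. If player 1 lies, (2) gives

$$\mathbb E[g\mid\theta^1]=\delta\sum_j\big(\omega_j-(\omega_j-1)\big)(x_j\hat x_j-1)=-2\delta d .$$

If player 2 lies, (2) and $\omega_{K+1}=0$ give

$$\mathbb E[g\mid\theta^2]=\delta\sum_j\big(\omega_{j+1}-(\omega_j-1)\big)(y_j\hat y_j-1)=2\delta d .$$

The rest of the argument is symmetric, so let player 1 be the liar. Condition on $\theta^1$, and set $\eta=2^{-30}$. Conditional probabilities under $D_m$ are at most twice those under $\mathbb P_0$.

Suppose that $d\ge1$. Check 2 passes only if $H_{u^2}(\hat\kappa^1-\kappa^1)=0$, which holds for at most one $u^2$. The last 31 bits of $u^2$ are uniform under $\mathbb P_0(\cdot\mid\theta^1)$. So check 2 passes with probability at most $\eta$. Moreover, $\mathbb E[G\mid\theta^1]\le-2\delta+\delta=-\delta$.

Suppose that $d=0$. Then check 2 passes, and $(\hat u^1,\hat\tau^1)\ne(u^1,\tau^1)$. Check 1 passes only if $\hat\tau^1-\tau^1=(c_{\hat u^1}-c_{u^1})\alpha$, where $\alpha$ is the first half of $\kappa^2$. At most one $\alpha$ satisfies this. So check 1 passes with probability at most $\eta$, and $\mathbb E[G\mid\theta^1]\le-\delta(1-\eta)$.

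Let $Y=1$ if player 1 is blamed, and $Y=-1$ otherwise. Given the coin and the reports, $Y$ has mean $-2^{-16}G$ unless both checks pass. When both pass, $Y=-1\ge-2^{-16}G-2$. In both cases above,

$$\mathbb E[Y\mid\theta^1]\ge2^{-16}\delta(1-\eta)-2\eta>\gamma .$$

This is the blame condition. ∎

**Lemma 3.** *Let $\ell\ge32$ be a power of two. A custody scheme for $\ell$-bit secrets yields one for $2\ell$-bit secrets, with $9\ell/4$ extra bits per non-null token.*

*Proof.* Let $F=\mathrm{GF}(2^{\ell/4})$, and view the new secret as $m\in F^8$. Draw a uniform $\kappa=(\alpha_1,\beta_1,\alpha_2,\beta_2)\in F^4$ and deal it with the old scheme. Independently, split $m$ into uniform additive shares $m^1,m^2$. Append to player $i$'s token its share $m^i$ and the tag $\beta_i+\sum_{j=1}^8m^i_j\alpha_i^{\,j}$.

The decoder first runs the old decoder on the old parts, reading a null report as null. If the output is a key and both reports are non-null, it checks player 1's tag and then player 2's. It blames the first player whose tag fails, and otherwise outputs the sum of the reported shares. If the old output is $\mathtt{start}$ or a blame, it is passed on. Any remaining case is decided arbitrarily.

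Recovery is immediate. Player $i$'s old token is independent of $\kappa$, its share is uniform, and its tag is masked by $\beta_i$. This gives privacy. It also shows that $\alpha_i$ is uniform given player $i$'s whole token.

If the liar alters the old part, condition further on $\kappa$ and the shares. The old blame condition then applies. This also covers every lie under $D_{\mathtt{start}}$.

Otherwise the true key is recovered and the truthful player's tag passes. The altered share and tag pass only if $\alpha_i$ is a root of a fixed non-zero polynomial of degree at most 8. The liar is then blamed with probability at least $1-8/256$. ∎

*Proof of Proposition 1.* Apply Lemma 3 until $2^\ell\ge|X|$. Embed $X$ in $\{0,1\}^\ell$, and read decoded strings outside $X$ as a fixed element of $X$. Tokens have $O(\ell)$ bits. All probabilities are rational and can be listed in time $2^{O(\ell)}$. ∎

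### A.3 Proof of Theorem 1

The policy $L\pi^i$ follows $\pi^i$ on the original actions and observations. It reports $\bot$ at stage $0$, and afterwards reports its latest share and token.

The policy $P\hat\pi^i$ runs $\hat\pi^i$ inside $\mathcal M$. At each stage $t\ge1$, it privately draws a uniform share and a token from the common single-token law. It feeds these to $\hat\pi^i$ with the real observations, and plays only the component $a^i$.

We prove the first inequality in (1). The second is symmetric. Consider the profile $(L\pi^1,\hat\pi^2)$. Player 2 *lies* at stage $0$ if it reports a non-null token. It lies at a later stage if it alters its share or its token.

Generate the play in two passes. The first pass generates the states and working states of $\mathcal M$, the shares, the original actions and observations, and player 2's tokens and reports. Call this whole sequence $V$. By privacy, player 2's tokens can be drawn without knowing the secrets. Player 1's original actions ignore its tokens. Step 1 uses only the reported shares and whether the reported tokens are null. Hence $V$ can be generated without the coins, the flags or player 1's tokens.

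The second pass generates these remaining variables in chronological order. At stage $0$, it draws a fair coin. At stage $t\ge1$, the secret $m_t$ consists of the current shares and the previous flag. The pass draws $(s_t,\theta^1_t)$ from $D_{m_t}(\cdot\mid\theta^2_t)$. At each stage it then runs the decoder to obtain the flag $f_t$. The resulting joint law is that of the game.

Fix $t$. Let $E$ be the event that player 2 lies at some stage up to $t$. This event is determined by $V$.

On $E$, let $u\le t$ be the last such stage, and condition on $V$. If the token was altered at $u$, the blame condition gives $f_u=1$ with probability at least $(1+\gamma)/2$, whatever the previous flag. If only the share was altered, recovery gives $f_u=1$ surely. Recovery also gives $f_t=f_u$. Rewards are at least $-1$, so the conditional expected reward at stage $t$ is at least

$$\frac{1+\gamma}{2}-\frac{1-\gamma}{2}=\gamma .$$

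Couple $V$ with the play of $(\pi^1,P\hat\pi^2)$ in $\mathcal M$, so that they agree until the first lie. Outside $E$, the flag is $0$ and the stage-$t$ reward is $\gamma$ times the reward in $\mathcal M$. On $E$, its conditional expectation is at least $\gamma$, while the reward in $\mathcal M$ is at most $1$. Taking expectations proves (1). The size bounds follow from Proposition 1. ∎

### A.4 Proof of Theorem 2

**Construction.** Embed the stack alphabet in a finite field $F$ with $|F|\ge16$. Read other field elements as a fixed symbol. The finite game stores the control state and, for each stack, its height parity and a key in $F^3$. Keys are initially zero. There are also two absorbing states, with rewards $1$ and $-1$.

To push a symbol $y$, the referee draws a uniform new key $(\alpha,\beta,\mu)$. It forms $u=(\text{old key},\,y+\mu)\in F^4$ and the record

$$(u,\tau),\qquad\tau=\beta+\sum_{j=1}^4u_j\alpha^j .$$

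It sends the record to player 1 if the new height is odd, and to player 2 otherwise. It keeps only the new key, which we call the key of this record.

To pop, the referee reads a report $(\hat u,\hat\tau)$ from the action of the player designated by the parity. It checks the tag under the current key. If the check fails, that player receives $-1$ at this stage and at every later stage. Otherwise the popped symbol is $\hat u_4-\mu$, and the key becomes $(\hat u_1,\hat u_2,\hat u_3)$. Until a check fails, rewards are those of the stack game divided by two.

**Simulation.** The policy $L\pi^i$ follows $\pi^i$ and returns its records faithfully. Fix $(L\pi^1,\hat\pi^2)$. Define the *ideal run* by replacing every reported record with the true one. It agrees with the real run until player 2 first misreports.

Consider a record held by player 2, with key $(\alpha,\beta,\mu)$. Since $\beta$ and $\mu$ are fresh, the pair $(u_4,\tau)$ is uniform and independent of $\alpha$ and of the past. We may therefore draw $\alpha,u_4,\tau$ independently, and define $\beta,\mu$ from them. The first three coordinates of this record are zero, or they are the key of a record held by player 1. The schedule determines which.

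It follows that player 2 can sample all its records without observing the stack game. Let $P\hat\pi^2$ do so and run $\hat\pi^2$ on them. The ideal run is then a play of $(\pi^1,P\hat\pi^2)$.

The key of a record held by player 2 is stored only in records held by player 1. Player 1's original actions ignore records. Hence the values $\alpha$ of player 2's records are independent of the ideal play and of player 2's entire history in it.

Condition on that play and history. If no misreport occurs up to stage $t$, the reward at $t$ is half the ideal reward. Otherwise, the first misreport passes only if

$$\hat\tau-\tau=\sum_{j=1}^4(\hat u_j-u_j)\alpha^j .$$

This equation is non-trivial and has at most four solutions. It holds with probability at most $1/4$. The expected reward at stage $t$ is then at least $3/4-1/4=1/2$, which is at least half the ideal reward.

This proves the first inequality in (1), and the second is symmetric. The claim about coin games follows from Theorem 1 and Lemma 1. ∎

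### A.5 Proof of Proposition 2

**Arithmetisation.** We use the summation technique of Lund et al. (1992). View $A$ as a cellular automaton on a cycle of $2^n$ cells. After $A$ halts, let its answer spread to all cells. After $2^{n+1}$ steps, every cell holds $1$ if $A$ accepts and $0$ otherwise.

Embed the cell alphabet in a field $F$ of characteristic two, with $Cn^2\le|F|\le n^{O(1)}$ for a large constant $C$. Such a field is given explicitly by an irreducible polynomial $X^{2\cdot3^k}+X^{3^k}+1$. Let $\phi$ be a constant-degree polynomial interpolating the local rule. Let $f_t:F^n\to F$ be the multilinear extension of configuration $t$. Then

$$f_{t+1}(z)=\sum_{x,y,w\in\{0,1\}^n}\mathrm{eq}(z,y)\,S(x,y)\,S(y,w)\,\phi\big(f_t(x),f_t(y),f_t(w)\big).$$

Here $\mathrm{eq}$ and $S$ are the multilinear extensions of equality and of the successor relation modulo $2^n$. Each can be evaluated in $O(n^2)$ field operations; for $S$, sum over the length of the carry. The same bound holds for $f_0$, since only $O(n)$ cells are initially non-blank.

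Pass from $f_t$ to $f_{t+1}$ in $3n+1$ steps. First form the summand, and then sum out one variable at a time. Repeat the last polynomial until the total number of steps $B$ is a power of two. This gives polynomials $g_0,\dots,g_B$ on $F^{4n}$, with $B=2^{O(n)}$ and total degree at most $d=O(n)$. They have three properties.

- The polynomial $g_0$ can be evaluated in time $\tilde O(n^2)$.
- The polynomial $g_B$ is the constant answer of $A$.
- The value $g_{k+1}(z)$ is determined by $g_k$ at three points, called the *predecessors* of $z$. These points are computed in time $\tilde O(n)$. The value is then computed in time $\tilde O(n^2)$.

**Protocol.** Fix a set $\Lambda$ containing half of $F$, and three distinct elements $e_1,e_2,e_3\notin\Lambda$. For each $k$, let $z_k\in F^{4n}$ and $\lambda_k\in\Lambda$ be independent and uniform. Let $C_k$ be the curve of degree at most three that passes through the predecessors of $z_{k+1}$ at $e_1,e_2,e_3$, and through $z_k$ at $\lambda_k$.

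A *query at $k$* announces $k$. The curve player is player 1 for even $k$ and player 2 for odd $k$. It privately receives $C_k$ and returns a univariate polynomial $h_k$ of degree at most $3d$. Its claim is $h_k(\lambda_k)$. The other player privately receives $z_k$ and returns its claim directly.

The referee bisects an interval $[l,u]$, starting from $[0,B]$. At $B$, the claims of players 1 and 2 are defined to be $1$ and $0$. The referee queries the midpoint. It moves $l$ there if the claims agree, and moves $u$ there otherwise.

When $u=l+1$, it computes $g_u(z_u)$ from the values $h_l(e_1),h_l(e_2),h_l(e_3)$. If $l=0$, it evaluates $g_0$ itself. The verdict is $1$ if the result equals player 1's claim at $u$, and $-1$ otherwise.

**Correctness.** Let the player whose claim at $B$ is true answer truthfully. That player returns $g_k\circ C_k$ or $g_k(z_k)$, so its claim is always $g_k(z_k)$. The claims at $u$ differ. Hence the truthful player wins whenever $l=0$ or $h_l=g_l\circ C_l$ at the end.

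Consider a query at $k$ in which the other player receives the curve. Its earlier messages do not involve $(z_k,\lambda_k)$, because $C_{k-1}$ can only go to the truthful player. The earlier bisection outcomes do not involve them either, because the truthful claim at any $k'$ is $g_{k'}(z_{k'})$.

For every value of $\lambda_k$, the curve $C_k$ is uniform among the curves of degree at most three through the three predecessors. So $\lambda_k$ is uniform when $h_k$ is chosen. A wrong polynomial therefore produces agreement with probability at most $6d/|F|$. There are $O(n)$ queries. For large $C$, the truthful player wins with probability at least $3/4$.

**Running time.** The points are sampled when first needed. Only $z_{l+1}$, $z_u$, $h_l$ and the claims at $u$ must be retained. Each query takes time $\tilde O(n)$ on a multitape machine, and the final computation takes time $\tilde O(n^2)$. All messages have fixed lengths and are exchanged one bit per stage.

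A multitape computation of $t$ steps can be simulated in $O(t\log t)$ steps with head movements independent of the data (Pippenger & Fischer, 1979). Apply this to each of the computations above, and represent each tape by two stacks. The routine then has a fixed schedule of length $\tilde O(n^2)$. ∎

### A.6 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Membership in EXP follows from the sequence form.

For hardness, fix a language in EXP and a one-tape machine $A$ deciding it. Given an input, choose a polynomially large $n$ that meets the conditions of Proposition 2. Build a stack game whose control states first write the input and $1^n$. The game then runs the routine of Proposition 2. These steps take a known, polynomial number $D$ of stages and pay nothing. Every later stage pays the verdict.

At horizon $T=2D$, the value is at least $T/4$ for accepted inputs and at most $-T/4$ for rejected inputs. Theorem 2 gives a coin game whose value is $\gamma/2$ times as large. Finally, $\gamma/8=2^{-29}$. ∎

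*Proof of Theorem 4.* We first fix a machine by diagonalisation. On input $1^n$ with $n=2^j$, it selects the deterministic machine whose index is the number of trailing binary zeros of $j$. It spends at most $2^{\lfloor n/3\rfloor}$ steps simulating that machine on $1^n$. It reverses the answer if the simulation finishes, and rejects otherwise.

A one-tape version $A$ of this procedure halts within $2^{n-1}$ steps for all $j\ge j_0$. Every index is selected infinitely often. Hence every machine running in time $2^{o(n)}$ disagrees with $A$ on infinitely many of these inputs.

Now build one stack game that runs episodes $j=j_0,j_0+1,\dots$ in succession. Episode $j$ applies Proposition 2 to $A$ and $1^{2^j}$, with fresh randomness. It is padded by a binary counter so that its length is $\Theta(4^jj^b)$, for a fixed constant $b$. Each stage pays the verdict of the previous episode, or zero during the first episode.

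Let $T_j$ be the end of episode $j$. The schedule is fixed, so $T_j$ is computable in time $2^{O(j)}$. The lengths grow geometrically, so $T_{j+1}-T_j\ge\nu T_{j+1}$ for some constant $\nu>0$.

Let $V_j$ be the value of the game whose payoff is the verdict of episode $j$. Each player can play optimally in every episode while ignoring the past. The stack game therefore has value $\sum_{k=j_0}^{j}(T_{k+1}-T_k)V_k$ at horizon $T_{j+1}$. Let $\mathcal M^\star$ be its coin game from Theorem 2. Then

$$v_{T_{j+1}}(\mathcal M^\star)-v_{T_j}(\mathcal M^\star)=\frac{\gamma}{2}\,(T_{j+1}-T_j)\,V_j .$$

The right-hand side has absolute value at least $\gamma\nu T_{j+1}/4$. Its sign is the answer of $A$ on $1^{2^j}$.

Set $\varepsilon=\gamma\nu/10$. Approximations within $\varepsilon T$ at the horizons $T_j$ and $T_{j+1}$ determine this sign. With $n=2^j$, both horizons are $\tilde O(n^2)$. An algorithm running in time $2^{O(T^c)}$ with $c<1/2$ would thus compute the answer of $A$ in time $2^{o(n)}$ for every $j\ge j_0$. This contradicts the choice of $A$. ∎
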